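# Asymptotic minimax risk for the gradient under sup-norm loss: the limits of scalar optimal recovery

Claude

*Autonomous unpublished manuscript*

**Summary.** A function on $\mathbb R^d$, $d\ge2$, has Lipschitz-β smoothness in the Euclidean sense, $\beta>1$, and is observed in Gaussian white noise. We estimate its gradient on the unit cube, the loss being the supremum of the Euclidean error. For one partial derivative, Donoho (1994) identified the minimax constant with the value $V$ of a scalar optimal recovery problem, and attained it with a linear estimator. We show that the constant for the gradient is a Chebyshev radius $R$, and that $R>V$ for every $d\ge2$ and $\beta>1$. For $\beta=2$ the ratio $R/V$ tends to $\sqrt2$ as $d\to\infty$, the largest limit that Jung's theorem allows. For powers $p\ge1$ of the loss, linear estimators fail to be asymptotically minimax in two cases: $\beta=2$ with $d$ large, and any $d\ge2$ with β close to 1.

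*Mathematics Subject Classifications:* 62G05, 62C20, 41A65, 52A40

## 1 Introduction

Korostelev (1993) found the exact constant in the sup-norm minimax risk for a Lipschitz-β function, $\beta\le1$. Donoho (1994) explained this constant through optimal recovery, and extended the result to all β and to derivatives. His solution has three notable features:

(a) The constant is the largest value of the target functional over functions of unit smoothness and unit $L^2$ norm.

(b) A linear estimator attains it.

(c) A hypercube, with two alternatives at each of many sites, is asymptotically as hard as the full class.

Section 8.2 of that paper outlines the extension to $d$ variables, for one fixed partial derivative. It is natural to ask for the whole gradient, with a loss that does not depend on the coordinates. One might expect nothing to change. The Euclidean error is a supremum over directions, and a supremum over a fixed sphere costs nothing beside the supremum over a growing number of sites.

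We show that the theory cannot be improved in this way. For rotation-invariant Lipschitz classes, with data on all of $\mathbb R^d$, we do three things:

(A) We determine the constant for the gradient. The calibration of noise levels survives, but the value in (a) gives way to a Chebyshev radius, and hypercubes give way to products of simplices.

(B) We prove that the new constant exceeds the old one for all $d\ge2$ and $\beta>1$. For $\beta=2$ we find both constants asymptotically in $d$; their ratio tends to $\sqrt2$.

(C) We prove that (b) fails when $\beta=2$ and $d$ is large, and in each dimension $d\ge2$ when β is close to 1.

Renormalization and the calibration are taken from Donoho (1994). The high-dimensional results use the extension theorem of Wells (1973).

## 2 Preliminaries: optimal recovery of a vector

Throughout, $d\ge2$ and $\beta=m+\alpha$, with $m\ge1$ an integer and $0<\alpha\le1$. Give symmetric tensors the norm $\|A\|=\sup_{|v|=1}|A(v,\dots,v)|$. The class $\mathscr F(\beta,C)$ consists of all $f\in C^m(\mathbb R^d)$ with
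$$\|D^mf(x)-D^mf(x')\|\le C|x-x'|^\alpha ,\qquad x,x'\in\mathbb R^d .$$
Put $\mathscr F=\mathscr F(\beta,1)$. We write $e_j$ for the coordinate vectors, $\theta=x/|x|$, and $K$ for constants that may change from line to line.

If π is the Taylor polynomial of degree $m$ of $f\in\mathscr F$ at 0, then
$$\|D^j(f-\pi)(x)\|\le K|x|^{\beta-j},\qquad 0\le j\le m.\tag{2.1}$$
So a sequence in $\mathscr F$ with bounded Taylor polynomials has a subsequence converging in $C^m_{\rm loc}$ to an element of $\mathscr F$. This applies to any sequence bounded in $L^2$ of the unit ball.

### 2.1 Three constants

For $y\in L^2_{\rm loc}$, the gradients compatible with $y$ under deterministic noise of size 1 form the set
$$\mathscr G(y)=\{\nabla f(0):f\in\mathscr F,\ \|f-y\|_2\le1\}.$$
Let rad denote the radius of the smallest enclosing ball. Call $y$ *dipole-free* if $\int_{|\theta|=1}y(s\theta)\,\theta\,d\theta=0$ for almost every $s>0$. Define
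$$\begin{aligned}
V&=\sup\{\partial_1f(0):f\in\mathscr F,\ \|f\|_2\le1\},\\
R&=\sup_y\operatorname{rad}\mathscr G(y),\\
L&=\sup\{\partial_1f(0):f\in\mathscr F,\ \|f-y\|_2\le1\text{ for some dipole-free }y\}.
\end{aligned}$$
Here $V$ is Donoho's $\operatorname{val}(P_{1,1})$ for the functional $\partial_1f(0)$, and $R$ is the radius of information for $\nabla f(0)$. The constant $L$ will bound the risk of linear estimators.

We have $0<V\le L<\infty$. For finiteness, take a radial $k\in C_c^\infty$ that reproduces polynomials of degree $m$. The kernel $-\partial_1k$ recovers $\partial_1f(0)$ with bounded error on $\mathscr F$, and annihilates dipole-free functions.

If the smoothness constant is $C$ and the noise level is δ, the substitution $f\mapsto af(b\,\cdot)$ multiplies each of $V,R,L$ by
$$C^{1-r}\delta^r,\qquad r=\frac{2\beta-2}{2\beta+d}.\tag{2.2}$$

The set $\mathscr G(0)$ is a ball of radius $V$. By taking half-differences, every $\mathscr G(y)$ has diameter at most $2V$. Jung's (1901) theorem says that a set of diameter $D$ in $\mathbb R^d$ has radius at most $D\sqrt{d/(2d+2)}$. Hence
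$$V\le R\le\sqrt{\frac{2d}{d+1}}\;V.\tag{2.3}$$

### 2.2 Simplices

A *simplex of radius ρ at noise level δ* consists of a function $y$, functions $f_0,\dots,f_d\in\mathscr F$, unit vectors $v_i$, and probability weights $\lambda_i$, such that
$$\|f_i-y\|_2\le\delta,\qquad\nabla f_i(0)=\rho v_i,\qquad\sum_i\lambda_iv_i=0 .$$

**Lemma 2.1** *Such a simplex exists whenever $0<\rho<R\delta^r$.*

*Proof.* By Helly's theorem, for some $y$ there are $d+1$ compatible gradients whose smallest enclosing ball has radius $\rho'>\rho$. The center of this ball lies in the convex hull of those gradients that are on its boundary. Keep only these, with repetitions if needed. Subtract a linear function from $y$ and the $f_i$ to move the center to 0, and multiply all the functions by $\rho/\rho'$. ∎

### 2.3 Localization

The $f_i$ may grow like $|x|^\beta$, so they must be cut off slowly.

**Lemma 2.2** *Given finitely many $f_i\in\mathscr F$ and $0<b<1$, there are $A>0$ and a radial $\chi\in C_c^\infty(\{|x|<A/2\})$, with $0\le\chi\le1$ and $\chi=1$ near 0, that have the following property. If the $t_\nu\in A\mathbb Z^d$ are distinct, and each $g_\nu$ is an orthogonal transform of some $\pm b\chi f_i$, then every finite sum $\sum_\nu g_\nu(\cdot-t_\nu)$ belongs to $\mathscr F$.*

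*Proof.* Put $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\chi=\zeta(\tau\log\langle x\rangle)$. Here ζ is a fixed smooth cutoff, equal to 1 on $[0,1]$ and to 0 beyond 2, and τ is small. Then $\|D^j\chi\|\le K\tau\langle x\rangle^{-j}$ for $1\le j\le m+1$.

For $f=f_i$, (2.1) gives $\|D^jf\|\le K\langle x\rangle^{\beta-j}$. Thus $D^m(\chi f)=\chi D^mf+E$, with $\|DE\|\le K\tau\langle x\rangle^{\alpha-1}$. Integration along segments shows that $E$ is α-Hölder with constant $K\tau$. For $|x'|\le|x|$,
$$\|\chi(x)D^mf(x)-\chi(x')D^mf(x')\|\le|x-x'|^\alpha+K\tau\langle x'\rangle^\alpha\log\Big(1+\frac{|x-x'|}{\langle x'\rangle}\Big).$$
Since $\log(1+s)\le s^\alpha/\alpha$, we get $\chi f\in\mathscr F(\beta,1+K\tau)$. So $b\chi f\in\mathscr F$ for small τ.

Now take $A$ so large that the distance between different supports, raised to the power α, exceeds $2\max_i\sup_x\|D^m(\chi f_i)(x)\|$. This gives the Hölder condition for points in different supports. Any other pair of points involves only one summand. ∎

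## 3 Statistical estimation of the gradient

We observe
$$Y(dt)=f(t)\,dt+\varepsilon W(dt),\qquad t\in\mathbb R^d,$$
where $W$ is a Brownian sheet and $f\in\mathscr F(\beta,C)$. As in Donoho (1994, Sect. 8.2), set
$$\gamma=\frac2{2\beta+d},\qquad\tilde\varepsilon=\varepsilon\sqrt{2d\gamma\log(1/\varepsilon)} .$$
Let ℓ be continuous and nondecreasing, with $0\le\ell(x)\le Ke^{Kx^2}$. Define
$$\mathscr M^*(\varepsilon)=\inf_{\hat G}\ \sup_{\mathscr F(\beta,C)}E\,\ell\left(\frac{\sup_{t\in[0,1]^d}|\hat G(t)-\nabla f(t)|}{C^{1-r}\tilde\varepsilon^{\,r}}\right),$$
the infimum being over all estimated vector fields. Let $\mathscr M_{\rm lin}(\varepsilon)$ be the same infimum over affine rules
$$\hat G(t)=G_0(t)+\int\Psi(t,s)\,Y(ds),\qquad\Psi(t,\cdot)\in L^2(\mathbb R^d;\mathbb R^d).$$
These need not be convolutions.

**Theorem A.** *For $d\ge2$ and $\beta>1$, $\ \lim_{\varepsilon\to0}\mathscr M^*(\varepsilon)=\ell(R)$.*

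**Theorem B.** *If ℓ is also convex, $\ \liminf_{\varepsilon\to0}\mathscr M_{\rm lin}(\varepsilon)\ge\ell(L)$.*

The remaining theorems separate the three constants.

**Theorem C.** *$R>V$ for every $d\ge2$ and $\beta>1$.*

**Theorem D.** *Let $\beta=2$. Let $\omega_d$ be the volume of the unit ball, and put $\Lambda_d=\omega_d^{-1/(d+4)}\sim\sqrt{d/(2\pi e)}$ and $\mu=\sqrt{2/\pi}$. As $d\to\infty$,*
$$\frac V{\Lambda_d}=\frac1{\sqrt2}+O\Big(\frac{\log d}d\Big),\tag{3.1}$$
$$1-O\Big(\sqrt{\frac{\log d}d}\Big)\le\frac R{\Lambda_d}\le1-\frac{(1+\mu)/2-o(1)}{\sqrt d},\tag{3.2}$$
$$\frac L{\Lambda_d}\ge1-\frac{\mu+o(1)}{\sqrt d}.\tag{3.3}$$
*In particular $R/V\to\sqrt2$, and $L>R$ for all sufficiently large $d$.*

**Theorem E.** *For each $d\ge2$ there is $\beta_d>1$ such that $L>R$ for $1<\beta<\beta_d$.*

Take $\ell(x)=x^p$ with $p\ge1$. Whenever $L>R$, Theorems A and B show that no affine estimator is asymptotically minimax.

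For the proofs, rescale space by $h=(\tilde\varepsilon/C)^\gamma$ and amplitudes by $Ch^\beta$. The problem becomes
$$Y(dt)=f(t)\,dt+u^{-1}W(dt),\qquad f\in\mathscr F,\qquad\text{loss }\ \ell\Big(\sup_{[0,H]^d}|\hat G-\nabla f|\Big),\tag{3.4}$$
where $H=1/h\to\infty$, $u=\tilde\varepsilon/\varepsilon$, and $u^2\sim2d\log H$. Sections 4 and 5 work in this form.

## 4 An upper bound via Chebyshev centers

### 4.1 Finitely many measurements suffice

Apply Gram–Schmidt to a countable family of test functions that separates locally integrable functions. This gives an orthonormal sequence $\phi_j\in C_c^\infty$ with the same property. Put $\Pi_Jf=(\int f\phi_j)_{j\le J}$ and
$$R_J=\sup_{a\in\mathbb R^J}\operatorname{rad}\{\nabla f(0):f\in\mathscr F,\ |\Pi_Jf-a|\le1\}.$$

**Lemma 4.1** $\limsup_{J\to\infty}R_J\le R$.

*Proof.* For some $J_0$, the map $\Pi_{J_0}$ is injective on polynomials of degree at most $m$. Suppose that $R_J>\rho$ for infinitely many $J$. By Helly's theorem there are $a^J$ and $f_0^J,\dots,f_d^J\in\mathscr F$, with $|\Pi_Jf_i^J-a^J|\le1$, whose gradients at 0 form a set of radius greater than ρ.

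Subtract the Taylor polynomial of $f_0^J$ from all these functions, and adjust $a^J$ accordingly. By (2.1), the vectors $\Pi_{J_0}f_i^J$ are bounded. Hence so are the Taylor polynomials of the $f_i^J$.

Along a subsequence, $f_i^J\to f_i\in\mathscr F$ in $C^m_{\rm loc}$, and
$$\sum_{j\le J}\Big(a^J_j-\int f_i^J\phi_j\Big)\phi_j\to z_i\quad\text{weakly in }L^2,\qquad\|z_i\|_2\le1 .$$
For each $j$, the number $\int(f_i+z_i)\phi_j=\lim_Ja_j^J$ does not depend on $i$. Thus $y=f_i+z_i$ does not depend on $i$, and $\operatorname{rad}\mathscr G(y)\ge\rho$. ∎

### 4.2 The estimator

Fix $0<\eta<1$ and $J\ge J_0$ with $R_J\le R+\eta$. The sets
$$S(a)=\{\nabla f(0):f\in\mathscr F,\ |\Pi_Jf-a|\le1+2\eta\}$$
have radius at most $(1+2\eta)(R+\eta)$, as one sees on dividing $f$ by $1+2\eta$.

Choose a linear map $T$ with $T\Pi_J\pi=\nabla\pi(0)$ for polynomials of degree at most $m$. By (2.1), $|T\Pi_Jf-\nabla f(0)|\le K$ on $\mathscr F$. So $S(a)$ lies within a bounded distance of $Ta$.

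Take a continuous, locally finite partition of unity $(\chi_\nu)$ on $\mathbb R^J$, with $\chi_\nu$ supported within η of a point $a_\nu$. Let $c_\nu$ be the center of the smallest ball containing $S(a_\nu)$, or $Ta_\nu$ if that set is empty. Put $\Gamma=\sum_\nu c_\nu\chi_\nu$. For $f\in\mathscr F$,
$$|\Gamma(\Pi_Jf+\xi)-\nabla f(0)|\le\begin{cases}(1+2\eta)(R+\eta)&\text{if }|\xi|\le1+\eta,\\ K(1+|\xi|)&\text{for all }\xi.\end{cases}\tag{4.1}$$
The estimator is
$$\hat G(t)=\Gamma\Big(\Big(\int\phi_j(s-t)\,Y(ds)\Big)_{j\le J}\Big).$$

### 4.3 Noise term

By translation invariance, (4.1) applies at each $t$ with $\xi=Z(t)/u$. Here $Z$ is a smooth stationary Gaussian field, independent of $f$, with $Z(t)\sim N(0,I_J)$.

Let $M=\sup_{[0,H]^d}|Z|$. Gaussian concentration (Borell 1975) on each unit cube gives
$$P\{M>K+x\}\le(H+1)^de^{-x^2/2},\qquad x>0.$$
Since $u^2\sim2d\log H$, we have $P\{M/u>1+\eta\}\to0$. The same bound shows that the variables $\ell(K(1+M/u))$ are uniformly integrable as $\varepsilon\to0$. Therefore
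$$\limsup\mathscr M^*(\varepsilon)\le\ell\big((1+2\eta)(R+\eta)\big).$$
Letting $\eta\to0$ gives the upper bound in Theorem A.

*Remark.* With pairs in place of $(d+1)$-tuples, the proof of Lemma 4.1 bounds the diameters of the sets defining $R_J$ by $2V+o(1)$. Replacing $c_\nu$ by the midpoint of the projection $v\cdot S(a_\nu)$, we can estimate all directional derivatives simultaneously with constant $V$. The excess of $R$ over $V$ is the price of requiring these estimates to be the components of one vector.

## 5 Lower bounds via products of simplices

### 5.1 Arbitrary estimators

Fix $0<\rho<R$ and $0<b<1$. Take a simplex of radius ρ at noise level 1, and apply Lemma 2.2. Put $g_i=b\chi f_i$ and $y'=b\chi y$, so that $\|g_i-y'\|_2\le b$.

There are $N\ge(H/A)^d$ points $t_\nu$ of $A\mathbb Z^d$ in $[0,H]^d$. Use the prior
$$f=\sum_\nu g_{I_\nu}(\cdot-t_\nu),\qquad I_\nu\text{ independent and uniform on }\{0,\dots,d\}.$$
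The data in the cubes of side $A$ centered at the $t_\nu$ are independent. Given the data, the $I_\nu$ are independent, with posterior laws $\pi_\nu$.

Since $\sum\lambda_iv_i=0$, every vector is at distance at least $b\rho$ from one of the points $b\rho v_i$. So for any estimator,
$$P\Big\{\max_\nu|\hat G(t_\nu)-\nabla f(t_\nu)|<b\rho\Big\}\le E\prod_\nu\big(1-\min_i\pi_\nu(i)\big)=(1-q)^N .$$
Here $q=(d+1)^{-1}\int\min_idP_i$, and $P_i$ is the law of the data in one cube under the signal $g_i$.

Let $P_*$ be the corresponding law under $y'$. Then $dP_i/dP_*\ge\exp(uZ_i-b^2u^2/2)$, where under $P_*$ the $Z_i$ are centered normal variables of variance at most 1. For a suitable $K$, we have $P_*\{\min_iZ_i\ge-K\}\ge1/2$. Thus
$$q\ge\frac{\exp(-Ku-b^2u^2/2)}{2(d+1)}=H^{-db^2+o(1)},$$
and $Nq\to\infty$. It follows that $\liminf\mathscr M^*(\varepsilon)\ge\ell(b\rho)$. Letting $b\uparrow1$ and $\rho\uparrow R$ completes the proof of Theorem A. ∎

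### 5.2 Affine estimators

Fix $0<\rho<L$ and $0<b<1$. Take $F=y+z\in\mathscr F$, with $y$ dipole-free, $\|z\|_2\le1$ and $\partial_1F(0)=\rho$. Multiply $F$, $y$ and $z$ by $b\chi$, as in Lemma 2.2, and keep the same names. Then $y$ is still dipole-free, because χ is radial. Also $\sigma=\|z\|_2\le b$, and $\sigma>0$ because a dipole-free $C^1$ function has zero gradient at 0.

For Haar-distributed $Q\in O(d)$, and $\theta'$ uniform on the sphere,
$$E\big[Qe_1\;y(Q^{-1}x)\big]=\theta\,E\big[\theta_1'\,y(|x|\theta')\big]=0 .$$
Given an affine rule, we may therefore choose $Q_\nu$ so that $\int\psi_\nu y_\nu\le0$, where
$$\psi_\nu=Q_\nu e_1\cdot\Psi(t_\nu,\cdot),\qquad y_\nu=y(Q_\nu^{-1}(\cdot-t_\nu)).$$
Define $z_\nu$ in the same way from $z$.

Use the prior $f=\sum_\nu s_\nu(y_\nu+z_\nu)$, with independent random signs $s_\nu$. The variables $\zeta_\nu=-s_\nu\sigma^{-1}\int z_\nu\,dW$ are independent standard normals, independent of the signs. The data decompose as
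$$Y=\sum_\nu s_\nu\Big[y_\nu+\Big(1-\frac{\zeta_\nu}{u\sigma}\Big)z_\nu\Big]+u^{-1}W^\perp,$$
with $W^\perp$ independent of the signs and of ζ. Consequently
$$E\big[s_\nu Q_\nu e_1\cdot(\nabla f-\hat G)(t_\nu)\,\big|\,\zeta\big]\ge b\rho-\Big(1-\frac{\zeta_\nu}{u\sigma}\Big)\int\psi_\nu z_\nu .$$

Whatever the sign of the last integral, the right side is at least $b\rho$ with probability at least $P\{N(0,1)>bu\}=H^{-db^2+o(1)}$. These events are independent over ν. So one of them occurs with probability $1-o(1)$, uniformly over affine rules.

On that event, Jensen's inequality bounds the conditional expected loss below by $\ell(b\rho)$. Letting $b\uparrow1$ and $\rho\uparrow L$ proves Theorem B. ∎

## 6 The scalar constant is always too small

We prove Theorem C. By compactness and Fatou's lemma, the supremum defining $V$ is attained at some $F$. By (2.2), every maximizer has $L^2$ norm 1, so strict convexity of the norm makes $F$ unique.

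It follows that $F$ is odd in $x_1$ and invariant under orthogonal maps fixing $e_1$. Let $F_v$ be its rotated copy, extremal for the direction $v$. Then $F_v(x)$ depends only on $|x|$ and $v\cdot x$, and $F_{-v}=-F_v$.

### 6.1 Equality would force a dipole

**Lemma 6.1** *If $R=V$, then $F(x)=\theta_1U(|x|)$, where $U(s)=F(se_1)$.*

*Proof.* Take unit vectors and probability weights with $\sum\lambda_iv_i=0$, and put $w=\sum\lambda_iF_{v_i}$. We claim that $w=0$. Suppose not, and put
$$b_i=\langle F_{v_i},w\rangle-\tfrac12\|w\|_2^2,\qquad\text{so that}\quad\sum\lambda_ib_i=\tfrac12\|w\|_2^2>0 .$$
For small $\tau>0$, let $f_i\in\mathscr F$ be the renormalized copy of $F_{v_i}$ with $L^2$ norm $1+\tau b_i$. Dilations are continuous in $L^2$, so
$$\|f_i-\tau w\|_2^2=1+2\tau\big(b_i-\langle F_{v_i},w\rangle\big)+o(\tau)<1 .$$
Thus $\nabla f_i(0)\in\mathscr G(\tau w)$. If $c$ is the center of the smallest ball containing that set, then
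$$R\ge\sum\lambda_iv_i\cdot(\nabla f_i(0)-c)=V\sum\lambda_i(1+\tau b_i)^r>V$$
for small τ. This proves the claim.

Apply it to the relation $\theta-\sum\theta_je_j=0$, using $F_{-v}=-F_v$ to make the weights nonnegative. We get $F_\theta=\sum\theta_jF_{e_j}$. Hence $F(s\theta)=F_\theta(se_1)=\theta_1F(se_1)$. ∎

### 6.2 A dipole is never extremal

Suppose that $F=\theta_1U(|x|)$. We show that the smoothness constraint is then slack somewhere near the outer edge of the equator, and that this contradicts extremality.

Since $F\in\mathscr F\cap L^2$, compactness of its translates shows that $D^jF\to0$ at infinity for $j\le m$. Put $s_*=\sup\{s:U(s)\ne0\}\in(0,\infty]$. Then $U^{(j)}(s)\to0$ as $s\to s_*$ for $j\le m$, and $U^{(m)}$ is α-Hölder with constant 1. For $x\ne0$,
$$D^mF(x)=\theta_1U^{(m)}(|x|)\,\theta^{\otimes m}+\sum_{j<m}U^{(j)}(|x|)A_j(x),\tag{6.1}$$
where $A_j$ is smooth and homogeneous of degree $j-m$.

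Choose $s_n\uparrow s_*$ with $U(s_n)\ne0$, and write
$$q(x,x')=\frac{\|D^mF(x)-D^mF(x')\|}{|x-x'|^\alpha}.$$
Suppose $q$ were bounded by a constant less than 1 for all $x$ in a small ball around $s_ne_2$ and all $x'\ne x$. Then $F\pm\tau\phi\in\mathscr F$ for every test function φ supported in the ball and all small τ. Extremality would give $\int F\phi=0$, so $F$ would vanish on the ball. This contradicts $U(s_n)\ne0$.

There are therefore points $a_n\ne b_n$ with $|a_n-s_ne_2|\to0$ and $q(a_n,b_n)\to1$. As $D^mF$ is bounded, we may assume that $|a_n-b_n|\to l<\infty$. There are three cases.

*Case $l=0$.* By (6.1), $q(a_n,b_n)\le|\theta_1(a_n)|+o(1)\to0$, a contradiction.

*Case $l>0$, $s_*=\infty$.* Both $D^mF(a_n)$ and $D^mF(b_n)$ tend to 0, again a contradiction.

*Case $l>0$, $s_*<\infty$.* Put $x_*=s_*e_2$, and let $b$ be a limit point of $(b_n)$. Then $\|D^mF(b)\|=|b-x_*|^\alpha>0$, so $|b|<s_*$. At $x=x_*-\tau e_2$ we have $\theta_1=0$, and (6.1) gives $\|D^mF(x)\|=O(\tau^{1+\alpha})$. On the other hand, $|b-x|^\alpha\le|b-x_*|^\alpha-c\tau$ for some $c>0$ and small τ. Hence $q(b,x)>1$, which is impossible.

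So $F$ is not of this form, and Lemma 6.1 gives $R>V$. ∎

## 7 High dimensions

In this section $\beta=2$, so $r=2/(d+4)$, and implied constants do not depend on $d$. We shall use (2.2) in the following form: for fixed $k$,
$$\big(d^k\omega_d^{1/2}\big)^r=\Lambda_d^{-1}\big(1+O(\log d/d)\big).\tag{7.1}$$

**Proposition 7.1** (Wells 1973; see Azagra et al. 2018, Proposition 3.2 and Theorem 3.4). *Values $f(x)$ and gradients $G(x)$, prescribed on a subset of $\mathbb R^d$, come from an element of $\mathscr F(2,M)$ if and only if, for all $x,x'$ in that subset,*
$$\Big|f(x)-f(x')-\tfrac12\big(G(x)+G(x')\big)\cdot(x-x')\Big|\le\frac M4|x-x'|^2-\frac1{4M}|G(x)-G(x')|^2.\tag{7.2}$$

### 7.1 Three examples

**Lemma 7.2** *Let $1\le M\le2$ and $0<|v|\le1$, and let $y\in\mathscr F(2,M)$ be positively homogeneous of degree 2. Suppose that*
$$S=\{x:\ 2|v\cdot x|+|\nabla y(x)-v|^2>M|x|^2\}$$
*lies in the ball of radius $\Delta\ge1$ about 0. Then some $f\in\mathscr F(2,M)$ has $\nabla f(0)=v$ and $\|f-y\|_2\le3\Delta^2|S|^{1/2}$.*

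*Proof.* Note that $0\in S$. Prescribe the values and gradients of $y$ outside $S$, and the value 0 and gradient $v$ at the origin. Since $y=\frac12x\cdot\nabla y$ and $M\ge1$, condition (7.2) holds for the pairs $(x,0)$. It holds for the other pairs because $y\in\mathscr F(2,M)$. The extension equals $y$ outside $S$, and $|f-y|\le|x|+M|x|^2\le3\Delta^2$ on $S$. ∎

*The constant $V$.* Take $y=0$, $M=1$ and $v=e_1/\sqrt2$. Then $S$ is the union of the unit balls centered at $\pm v$. By (7.1), $V/\Lambda_d\ge2^{-1/2}-O(\log d/d)$.

*The constant $R$.* Take $M=1+1/d$ and
$$y=\tfrac12\sum_{j\le n}x_j|x_j|,\qquad v=e_i\quad(1\le i\le n).$$
Then $2|x_i|+|\nabla y-e_i|^2=1+\sum_{j\le n}x_j^2$. So, for every $i\le n$,
$$S=\Big\{x:\ \sum_{j>n}x_j^2+|x|^2/d<1\Big\}.$$
We may take $\Delta=\sqrt d$. Since $\omega_{k-1}\le\sqrt k\,\omega_k$,
$$|S|\le(2\sqrt d)^n\omega_{d-n}\le(2d)^n\omega_d .$$
Thus the same data $y$ are compatible with all the gradients $e_1,\dots,e_n$, which form a set of radius $\sqrt{1-1/n}$. By (2.2) and (7.1),
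$$R/\Lambda_d\ge\sqrt{1-1/n}\,\big(1-O(n\log d/d)\big).$$
The choice $n=\lceil\sqrt{d/\log d}\,\rceil$ gives the lower bound in (3.2).

*The constant $L$.* For θ uniform on the sphere, put
$$c=\frac{E|\theta_1|^3}{2E\theta_1^2}\sim\frac\mu{\sqrt d},\qquad g=x_1|x|,\qquad y=\tfrac12x_1|x_1|-cg .$$
This value of $c$ makes $y$ dipole-free. We have $|\nabla g|\le2|x|$ and
$$\nabla^2g=e_1\theta^T+\theta e_1^T+\theta_1(I-\theta\theta^T).$$
This matrix has norm at most 3, and its $(1,1)$ entry has the sign of $x_1$. So, if $c\le1/6$, $x_1>0$, and $w=(w_1,w')$ is a unit vector,
$$-3c\le w^T\nabla^2y\,w\le1-|w'|^2+6c|w'|+3c|w'|^2\le1+18c^2 .$$
Since $y$ is odd in $x_1$, it belongs to $\mathscr F(2,M)$ with $M=1+18c^2$.

Take $v=e_1$. Write $t=|x_1|$ and $s=|(x_2,\dots,x_d)|$. Expanding $|\nabla y-e_1|^2$, and using $M\ge1+4c^2$, we find that points of $S$ satisfy
$$s^2<1+2c(1-t)\big(|x|+t^2/|x|\big).$$
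If $t\ge1$, this forces $s<1$ and $t<1+1/(2c)$. If $t<1$ and $s\ge1$, then $|x|+t^2/|x|\le s(1+\frac32t^2)$, while $(1-t)(1+\frac32t^2)\le1$. Hence $s^2<1+2cs$, and so $s<1+c+c^2$.

For large $d$, then, $S$ lies in a cylinder of length $d$ and radius $1+c+c^2$. Lemma 7.2 gives an $f$ with $\partial_1f(0)=1$ and
$$\|f-y\|_2\le d^{O(1)}\omega_d^{1/2}(1+c+c^2)^{d/2}.$$
By (2.2), $1\le LM^{1-r}\|f-y\|_2^r$. Thus $L/\Lambda_d\ge1-c-O(\log d/d)$, which is (3.3).

### 7.2 The upper bound for $V$

For the rest of the section, $\delta=d^{-5}\omega_d^{1/2}$.

**Lemma 7.3** *Let $f_0,\dots,f_d\in\mathscr F$ lie within $L^2$ distance δ of a common function. Outside a set $\mathscr N$ of volume at most $8d^{-2}\omega_d$, we have, for all $i$,*
$$|f_i-f_0|\le d^{-3},\qquad|\nabla f_i-\nabla f_0|\le3/d .$$

*Proof.* Put $g=f_i-f_0\in\mathscr F(2,2)$. The set $\{|g|>d^{-3}\}$ has volume at most $4d^{-4}\omega_d$. If it contains neither $x$ nor any point $x+d^{-3/2}e_j$, Taylor's formula gives $|\partial_jg(x)|\le3d^{-3/2}$ for all $j$. Take the union of the $d(d+1)$ resulting exceptional sets. ∎

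Let $f\in\mathscr F$ with $\|f\|_2\le\delta$, and put $v=\nabla f(0)$. Passing to the odd part, we may assume $f(0)=0$. Apply the lemma to $f$ and 0, and choose $x\notin\mathscr N$ with $|x-v|<1$. Then (7.2) for the pair $(x,0)$ gives
$$2|v|^2-1\le2v\cdot x+|v|^2-|x|^2\le O\big((1+|v|)/d\big).$$
Therefore
$$V\delta^r\le2^{-1/2}+O(1/d).\tag{7.3}$$
With (7.1), this completes the proof of (3.1).

### 7.3 The upper bound for $R$

Fix $0<\kappa<1$. Suppose that, for infinitely many $d$, there is a simplex of radius $\rho=1-\kappa/\sqrt d$ at noise level δ. By Lemma 2.1 and (7.1), it suffices to show that $\kappa\ge(1+\mu)/2$. Passing to odd parts, we may assume that $f_i(0)=0$.

*The directions are nearly orthogonal.* Applying (7.3) to $(f_i-f_j)/2$ gives
$$v_i\cdot v_j\ge-\tau,\qquad\tau=(2\kappa+o(1))/\sqrt d .$$
Since $\sum_j\lambda_jv_i\cdot v_j=0$, it follows that
$$\sum_{i,j}\lambda_i\lambda_j(v_i\cdot v_j)_+\le\tau,\qquad\sum_{i,j}\lambda_i\lambda_j|v_i\cdot v_j|\le2\tau.\tag{7.4}$$

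*A pointwise inequality.* Let $|x|\le1$ and $x\notin\mathscr N$. Put $p=\nabla f_0(x)$, so that $|p|\le2$, and put $a=(2f_0(x)-p\cdot x)/\rho$. Apply (7.2) to $f_i$ at the pair $(x,0)$, use Lemma 7.3, and multiply by $2/\rho$. For every $i$,
$$|a-v_i\cdot x|\le\frac\kappa{\sqrt d}+p\cdot v_i-\frac{|p|^2}2+O(1/d).\tag{7.5}$$

*Averaging.* Take $x$ uniform in the unit ball, so that $P\{x\in\mathscr N\}\to0$. Represent it as $x=\sigma Z/\sqrt d$, with $Z\sim N(0,I_d)$ and $\sigma\to1$ in probability. Set
$$Z_i=v_i\cdot Z,\qquad w_i=\lambda_i(1+|Z_i|),\qquad\Omega=\sum w_i,\qquad X=\sum w_iv_i .$$
Multiply (7.5) by $w_i$, sum over $i$, and maximize the right side over $p$. With probability tending to 1,
$$\sigma\inf_a\sum w_i|a-Z_i|\le(\kappa+o(1))\,\Omega+\frac{\sqrt d\,|X|^2}{2\Omega}.\tag{7.6}$$

Let ξ be standard normal. For any $q$ with $Eq(\xi)^2<\infty$, the Hermite expansion gives
$$|\operatorname{Cov}(q(Z_i),q(Z_j))|\le|v_i\cdot v_j|\operatorname{Var}q(\xi).$$
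By (7.4), $\sum\lambda_iq(Z_i)\to Eq(\xi)$ in probability. In particular $\Omega\to1+\mu$.

The convex functions $a\mapsto\sum w_i|a-Z_i|$ converge pointwise in probability to $E(1+|\xi|)|a-\xi|$. The limit has a unique minimum, at $a=0$, equal to $1+\mu$. By convexity, the infimum in (7.6) also tends to $1+\mu$. Hence
$$\liminf\tfrac12\sqrt d\,E|X|^2\ge(1+\mu)^2(1-\kappa).$$

On the other hand, $0\le\operatorname{Cov}(|Z_i|,|Z_j|)\le1-\mu^2$. The covariance is nonnegative because $|\xi|$ has only even Hermite terms. Since $\sum\lambda_iv_i=0$, (7.4) yields
$$E|X|^2=\sum_{i,j}\lambda_i\lambda_j(v_i\cdot v_j)\operatorname{Cov}(|Z_i|,|Z_j|)\le(1-\mu^2)\tau .$$
Comparing the two bounds gives $(1-\mu^2)\kappa\ge(1+\mu)^2(1-\kappa)$, that is, $\kappa\ge(1+\mu)/2$.

This proves (3.2). Since $(1+\mu)/2>\mu$, Theorem D follows. ∎

## 8 Discussion

### 8.1 Comparison to earlier work

The Korostelev–Donoho theory has been extended to Sobolev classes and adaptation (Tsybakov 1998), densities (Korostelev and Nussbaum 1999), anisotropic classes in several variables (Bertin 2004), and random designs (Gaïffas 2007). In these works the target at each point is a real number. The compatible values then form an interval, whose radius is half its diameter. We know of no earlier exact sup-norm constant for a gradient in Euclidean norm.

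The radius of information, and its comparison with the diameter, are standard in optimal recovery (Micchelli and Rivlin 1977; Traub et al. 1988). It is also known that some linear problems have no optimal linear algorithm (Werschulz and Woźniakowski 1986). What is added here is that the radius governs the statistical problem, and that both phenomena occur for differentiation on ordinary Lipschitz classes, with Jung's bound attained in the limit.

The argument of Sect. 5.1 adapts Korostelev's hypercube bound from two alternatives per site to $d+1$.

### 8.2 Directions for improvement

*8.2.1 Linear estimators.* We have proved $L>R$ only in the ranges of Theorems D and E, and the gaps we establish are small. In Theorem D, for example, $L/R\ge1+((1-\mu)/2-o(1))/\sqrt d$. We do not know whether $L>R$ for all $d\ge2$ and $\beta>1$.

*8.2.2 Estimates that are gradients.* The estimator of Sect. 4 need not be the gradient of a function. Our lower bounds apply to estimators of the form $\nabla\hat f$, but we do not know whether these can attain $R$.

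## Appendix: proof of Theorem E

Let $\beta=1+\alpha$, with $d$ fixed and $\alpha\to0$. Then $r\sim2\alpha/(d+2)$. Put $\delta_R=R^{-1/r}$ and $\delta_L=L^{-1/r}$.

Let $w(x)=\log(1/|x|)$, and let $B$ be the open ball of radius $e^{1/d}$ about 0, so that $\int_Bw=0$. Define a radial $C^1$ function $G$ by
$$G=0\ \text{ outside }B,\qquad G'(s)=-\frac sd\Big(\frac1d-\log s\Big)\ \text{ inside }B.$$
Then $G>0$ in $B$ and $-\Delta G=w1_B$. With $n=\|\partial_1G\|_2$, we have $\int Gw=dn^2$. We shall prove that
$$\limsup\delta_L/\alpha\le dn<\liminf\delta_R/\alpha,\tag{A.1}$$
which gives $L>R$ for small α.

**The first inequality.** Let $0\le\chi_0\le1$ be a smooth radial cutoff, equal to 1 on the unit ball and supported in a slightly larger ball. Put
$$\Phi(x)=\chi_0(x/s_\alpha)(1-|x|^\alpha),\qquad s_\alpha^\alpha=\int\chi_0\Big/\int\chi_0|x|^\alpha .$$
This choice makes $\int\Phi=0$. As $\alpha\to0$, $s_\alpha$ converges to a number close to $e^{1/d}$, and $\Phi/\alpha$ converges in $L^2$ to a function close to $w1_B$. Both approximations become exact as the support of $\chi_0$ shrinks to the unit ball. In particular we may assume $s_\alpha>1$. Below, $K$ may depend on $\chi_0$ but not on α.

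We have
$$|\nabla\Phi|\le K\alpha|x|^{\alpha-1},\qquad\|\nabla^2\Phi\|\le K\alpha|x|^{\alpha-2}.$$
Moreover, Φ is α-Hölder with constant 1 for small α. To see this, compare radii $s'<s$. If $s'\le1$, then $0\le\Phi(s')-\Phi(s)\le s^\alpha-s'^\alpha\le(s-s')^\alpha$. If $s'>1$, the difference is at most $K\alpha\min(1,s-s')$ in absolute value.

Write $x=(x_1,x')$ and define
$$F(x)=\int_0^{x_1}\Phi(t,x')\,dt,\qquad J=\nabla_{x'}F .$$
Since Φ is radial, $|\nabla_{x'}\Phi|\le K\alpha|x'||x|^{\alpha-2}$. For $\alpha\le1/2$ and $x'\ne0$, integration in $t$ gives
$$|J|\le K\alpha|x'|^\alpha,\qquad\|DJ\|\le K\alpha|x'|^{\alpha-1}.$$
So $J$ extends continuously by 0 to the axis, and is α-Hölder with constant $K\alpha$. Indeed, use the second bound when $|x'|$ is at least twice the distance between the two points, and the first bound otherwise.

Since $\partial_1F=\Phi$, we obtain $\partial_1F(0)=1$ and $F\in\mathscr F(\beta,M)$ with $M^2=1+K\alpha^2$. Note that $M^{1/r}\to1$.

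Let $G_\Phi$ be the compactly supported radial solution of $-\Delta G_\Phi=\Phi$, and put $z=-d\,\partial_1G_\Phi$. By the divergence theorem,
$$\int_{|x|=s}F\theta_1=\int_{|x|<s}\Phi=\int_{|x|=s}z\theta_1 .$$
The integrals against the other $\theta_j$ vanish by symmetry. So $F-z$ is dipole-free, and (2.2) gives $\delta_L\le M^{(1-r)/r}\|z\|_2$.

The same identity gives $|G_\Phi'(s)|\le Ks^{1-d/2}\|\Phi\|_2$. Thus $z$ depends continuously on Φ, in $L^2$ of a fixed ball. Let $\alpha\to0$, and then shrink the support of $\chi_0$. Then $\|z\|_2/\alpha\to d\|\partial_1G\|_2=dn$, as required.

**The second inequality.** Suppose it fails. By Lemma 2.1, along a sequence $\alpha\to0$ there are simplices of radius 1 at noise levels $\delta\le(dn+o(1))\alpha$. We may assume that the $\lambda_i$ and $v_i$ converge. After relabeling, their limits satisfy $\lambda_0\lambda_1>0$ and $v_0\ne v_1$.

The Hölder condition gives $\partial_{v_i}f_i\ge1-|x|^\alpha$. Fix $\phi\in C_c^\infty(B\setminus\{0\})$ and a small real τ, and put
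$$G_0=G+\tau\lambda_1\partial_{v_1}\phi,\qquad G_1=G-\tau\lambda_0\partial_{v_0}\phi,\qquad G_i=G\quad(i\ge2).$$
These functions are nonnegative, and $\sum\lambda_i\partial_{v_i}G_i=0$. Integrating by parts,
$$\sum\lambda_i\int G_i\,(1-|x|^\alpha)\le-\sum\lambda_i\int(f_i-y)\,\partial_{v_i}G_i\le\delta\sum\lambda_i\|\partial_{v_i}G_i\|_2 .$$
Divide by α and pass to the limit. With the limiting weights and directions,
$$\sum\lambda_i\int G_iw\le dn\sum\lambda_i\|\partial_{v_i}G_i\|_2 .$$

Equality holds at $\tau=0$, so the derivatives of the two sides agree there. Since φ is arbitrary, integration by parts gives
$$\partial_{v_0-v_1}\big(w-d\,\partial_{v_0}\partial_{v_1}G\big)=0\quad\text{in }B\setminus\{0\}.$$
A direct calculation shows that
$$w-d\,\partial_{v_0}\partial_{v_1}G=(1+v_0\cdot v_1)\,w-(v_0\cdot\theta)(v_1\cdot\theta)+\frac{v_0\cdot v_1}{d}.$$
For this to be constant along the ray from 0 in the direction $v_0-v_1$, we need $v_1=-v_0$. The expression is then $(v_0\cdot\theta)^2-1/d$. Since $d\ge2$, this is not constant on lines parallel to $v_0$ that miss the origin.

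This contradiction proves (A.1), and with it Theorem E. ∎

## References

Azagra, D., Le Gruyer, E., Mudarra, C.: Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal. **274**, 3003–3032 (2018); arXiv:1706.02235

Bertin, K.: Asymptotically exact minimax estimation in sup-norm for anisotropic Hölder classes. Bernoulli **10**, 873–888 (2004)

Borell, C.: The Brunn–Minkowski inequality in Gauss space. Invent. Math. **30**, 207–216 (1975)

Donoho, D.L.: Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. Probab. Theory Relat. Fields **99**, 145–170 (1994)

Gaïffas, S.: Sharp estimation in sup norm with random design. Statist. Probab. Lett. **77**, 782–794 (2007)

Jung, H.: Ueber die kleinste Kugel, die eine räumliche Figur einschliesst. J. Reine Angew. Math. **123**, 241–257 (1901)

Korostelev, A.P.: An asymptotically minimax regression estimator in the uniform norm up to exact constant. Theory Probab. Appl. **38**, 737–743 (1993)

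Korostelev, A., Nussbaum, M.: The asymptotic minimax constant for sup-norm loss in nonparametric density estimation. Bernoulli **5**, 1099–1118 (1999)

Micchelli, C.A., Rivlin, T.J.: A survey of optimal recovery. In: Optimal estimation in approximation theory, pp. 1–54. New York: Plenum 1977

Traub, J.F., Wasilkowski, G.W., Woźniakowski, H.: Information-based complexity. New York: Academic Press 1988

Tsybakov, A.B.: Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. Ann. Stat. **26**, 2420–2469 (1998)

Wells, J.C.: Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geom. **8**, 135–152 (1973)

Werschulz, A.G., Woźniakowski, H.: Are linear algorithms always good for linear problems? Aequationes Math. **31**, 202–212 (1986)
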